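\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\subset}{\subseteq}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cube}{\{-1,1\}^{m}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}

\title{The Operator Norm of a Boolean Function at\\ Random Unitary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\colon\{-1,1\}^{m}\to\mathbb{C}$. Write each monomial of the Fourier expansion of $f$ in increasing order, and substitute independent $p\times p$ Haar unitary matrices for the variables. We show that the expected squared operator norm of the resulting matrix is at most $C(\|f\|_2^2+\operatorname{Inf}f)$, where $\operatorname{Inf}f$ is the total influence of $f$. The constant $C$ does not depend on $m$, on $p$, or on the degree. The bound is attained, up to the constant, by $\{-1,1\}$-valued functions of every degree $d\leq p$.

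The proof goes through a Haagerup inequality for non-homogeneous functions supported on the increasing words of a free group. An application to complex Gaussian matrices is given.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{An operator norm inequality}

A function $f\colon\cube\to\C$ has a Fourier expansion $f(x)=\sum_{S}\widehat f(S)\prod_{i\in S}x_i$, where $S$ ranges over the subsets of $[m]=\{1,\ldots,m\}$. In his work on noncommutative invariance principles, Heilman \cite{Hei16} associates to $f$ the noncommutative polynomial
$$Q_f\{X_i\}=Q_f(X_1,\ldots,X_m)=\sum_{S\subset[m]}\widehat f(S)X_S,\qquad X_S=\prod_{i\in S}X_i,$$
in which the factors of $X_S$ are arranged by increasing index. He bounds the moments of $Q_f$ at independent random matrices, with constants that are exponential in the degree. He also bounds the extent to which its singular values exceed $1$, when $f$ is bounded by $1$ and has small influences. For this second result the coefficients, which may be $n\times n$ matrices, are padded with zeros to a size $p$ that is large in terms of $m$ and $n$. When $f$ is scalar-valued, the padding retains a single row of the $p\times p$ matrix $Q_f\{X_i\}$.

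We ask about the whole matrix. Let $H_1,\ldots,H_m$ be independent $p\times p$ Haar unitary matrices. \emph{Which property of $f$ controls the operator norm of $Q_f\{H_i\}$?}

A bound on the values of $f$ is of little use. For example,
\begin{equation}\label{chi}
\chi(x)=\tfrac12\big((x_1+x_2)x_3+(x_1-x_2)x_4\big)
\end{equation}
takes the values $\pm1$ on $\{-1,1\}^4$, but $Q_\chi(1,\mathrm i,e^{-\mathrm i\pi/4},e^{\mathrm i\pi/4})=\sqrt2$. So a product of $k$ copies of $\chi$ in disjoint variables can have norm $2^{k/2}$ at unitary inputs. At random inputs the norm is still unbounded in $k$ when $p$ is large, and bounded functions with small influences can behave in the same way (Section \ref{secsharp}).

The answer is given by the \emph{total influence} $\Inf f=\sum_S|S|\,|\widehat f(S)|^2$. For a $\{-1,1\}$-valued function this is the average sensitivity \cite{OD14}. Define
$$\cN(f)^2=\|f\|_2^2+\Inf f=\sum_{S\subset[m]}(1+|S|)|\widehat f(S)|^2.$$
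Throughout, $C$ and $c$ denote positive universal constants.

\begin{theorem}[\textbf{Operator Norm and Total Influence}]\label{main}
For all $m,p\geq1$ and all $f\colon\cube\to\C$,
$$\E\|Q_f\{H_i\}\|^2\leq C\sum_{S\subset[m]}\min(1+|S|,p)\,|\widehat f(S)|^2\leq C\,\cN(f)^2.$$
\end{theorem}

The weight $\min(1+|S|,p)$ has the right order at every level and in every dimension.

\begin{theorem}[\textbf{Sharpness}]\label{sharp}
For all integers $d,p\geq1$ there are an $m$ and a function $f\colon\cube\to\{-1,1\}$, homogeneous of degree $d$, such that $\E\|Q_f\{H_i\}\|^2\geq c\min(d,p)$.
\end{theorem}

Two steps of the proof may be of separate interest. The first is the case $p=\infty$. Let $u_1,\ldots,u_m$ be the generators of the free group in its left regular representation.

\begin{theorem}[\textbf{Haagerup Inequality for Increasing Words}]\label{free}
For all $f\colon\cube\to\C$, we have $\|Q_f\{u_i\}\|\leq6\,\cN(f)$.
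\end{theorem}

\begin{remark}
Theorem \ref{free} does not extend to all words in $u_1,\ldots,u_m$, even without inverses. If $a_k\geq0$, then $\|\sum_ka_ku_1^k\|=\sum_ka_k$, which is not bounded by a multiple of $(\sum_k(1+k)a_k^2)^{1/2}$. This is the failure of the critical Sobolev embedding $H^{1/2}\subset L_\infty$ on the circle. Theorem \ref{free} says that the critical embedding holds for increasing words.
\end{remark}

The second step compares dimension $p$ with the free model, for degrees in a window.

\begin{theorem}[\textbf{Majorization by the Free Norm}]\label{compare}
Let $n\geq2$ be real. Suppose $f\colon\cube\to\C$ satisfies $n\leq p/(1+|S|)\leq n^{4/3}$ whenever $\widehat f(S)\neq0$. Then
$$\E\|Q_f\{H_i\}\|^2\leq\|Q_f\{u_i\}\|^2+Cn^{-1/60}\cN(f)^2.$$
\end{theorem}

In particular, for homogeneous $f$ of degree $o(p)$ the error is $o(\cN(f)^2)$, however many variables there are. Note that the error is measured against $\cN(f)$, and not against the free norm.

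Here is an outline of the proof. A hypercontractive inequality gives Theorem \ref{main} when all degrees occurring in $f$ are comparable. The difficulty is that the dyadic ranges of degrees must be added in $\ell_2$, while the triangle inequality adds them in $\ell_1$ and loses a factor $\log p$ in the theorem. In the free group we avoid this loss by a telescoping sum of Hellinger affinities. To return to dimension $p$, we integrate out one variable at a time. This shows that the moments are analytic functions of $1/p$, on a disc whose radius is inversely proportional to the degree and independent of $m$. Polynomial interpolation then gives Theorem \ref{compare}. About $\log\log p$ windows of degrees remain, and a sixth moment estimate shows that these can be added in $\ell_2$.

\subsection{Applications and earlier work}

By Theorem \ref{main}, a $\{-1,1\}$-valued function of average sensitivity $I$ has expected norm $O(\sqrt{1+I})$ at Haar unitaries of any size. For example, the expected norm of a monotone such function is $O(m^{1/4})$, since $I\leq\sqrt m$ \cite{OD14}. The theorem also passes to Gaussian inputs and to matrix coefficients acting on a separate tensor factor.

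\begin{cor}[\textbf{Gaussian Inputs and Matrix Coefficients}]\label{gauss}
Let $X_1,\ldots,X_m$ be i.i.d. $p\times p$ random matrices that are either Haar unitary, or have i.i.d. standard complex Gaussian entries divided by $\sqrt p$. Then for every $n$ and every $f\colon\cube\to M_n(\C)$,
$$\E\Big\|\sum_{S}\widehat f(S)\otimes X_S\Big\|^2\leq C\sum_{S}\min(1+|S|,p)\Tr\big(\widehat f(S)\widehat f(S)^*\big).$$
\end{cor}

Haagerup \cite{Haa79} proved that a function supported on the words of length $k$ in a free group has convolution norm at most $k+1$ times its $\ell_2$ norm. Kemp and Speicher \cite[Corollary 1.4]{KS07} improved the factor to $C\sqrt k$ for words without inverses, and de la Salle \cite{dlS09} allowed operator coefficients. These are the closest results to Theorem \ref{free} that we know. They concern one length at a time. Adding over the homogeneous parts $f^{=k}$ gives the bound $C\sum_k\sqrt{1+k}\,\|f^{=k}\|_2$, which can exceed $\cN(f)$ by a factor of order $\sqrt m$. Bansal, Sinha and de Wolf \cite{BSW22} substituted Haar unitaries into block-multilinear forms in order to study influences, working in the limit $p\to\infty$.

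For a fixed polynomial, the norm at $H_1,\ldots,H_m$ converges to the norm at $u_1,\ldots,u_m$ by a theorem of Collins and Male \cite{CM14}. Quantitative versions were proved by Bordenave and Collins \cite{BC23} and by Chen, Garza-Vargas and van Handel \cite{CGH24}. They apply to arbitrary polynomials, but their hypotheses or constants depend on the degree and on the number of variables. Theorem \ref{compare} is restricted to increasing words, and in exchange it is uniform in $m$ and allows degrees proportional to $p$.

Several of our tools come from elsewhere. Theorem \ref{compare} is proved by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTH24}, using evenness in $1/p$ as in \cite{CGH24}. The arguments of Section \ref{sechyp} are of the kind used for recursive tensor sketches \cite{AKK20,CDF26}. The expansion in Section \ref{secpaths} is Weingarten calculus \cite{CS06}, arranged as a sum over configurations of permutations as is customary for random tensor networks \cite{HNQ16}. Lemma \ref{cotlar} is an almost orthogonality argument in the style of Cotlar and Stein.

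\begin{remark}
The setting of \cite{Hei16} also allows matrix coefficients that multiply $X_S$ from the left, and more general input ensembles. We do not treat those cases.
\end{remark}

\section{Notation and background}

\subsection{Sets}
Intervals such as $(k,m]$ are intervals of integers when they index variables. For $S,T\subset[m]$ we write $S<T$ if every element of $S$ is smaller than every element of $T$. The \emph{Fourier support} of $f$ is $\{S\colon\widehat f(S)\neq0\}$, and $\|f\|_2^2=\sum_S|\widehat f(S)|^2$. A \emph{part} of $f$ is obtained by keeping some of the terms of its Fourier expansion.

\subsection{Matrices}
We write $\|A\|$ for the operator norm, $\|A\|_{\HS}^2=\Tr AA^*$, and $\tr$ for the trace divided by the dimension. The $q$-th moment norm of a random variable is $\|\cdot\|_{L_q}$. When $f$ is understood, we abbreviate
$$Q=Q_f\{H_i\},\qquad M=QQ^*.$$
Since $\E H_SH_T^*$ is the identity for $S=T$ and zero otherwise,
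\begin{equation}\label{planch}
\E\|Q\|_{\HS}^2=p\|f\|_2^2.
\end{equation}

\subsection{Free Haar unitaries}
Let $F$ be the free group on $g_1,\ldots,g_m$. The operator $u_i$ acts on $\ell_2(F)$ by $u_i\delta_h=\delta_{g_ih}$. Let $\tau(A)=\langle A\delta_e,\delta_e\rangle$, and let $M_\infty=Q_f\{u_i\}Q_f\{u_i\}^*$. Voiculescu's asymptotic freeness theorem \cite{Voi91} implies that, for fixed $f$ and $K$,
\begin{equation}\label{voic}
\lim_{p\to\infty}\E\tr M^K=\tau(M_\infty^K).
\end{equation}

\section{A Haagerup Inequality for Increasing Words}

Let $a(S)=|\widehat f(S)|$, and let $b(S)\geq0$, $S\subset[m]$, satisfy $\sum_Sb(S)^2=1$. For $0\leq k\leq m$ and $T\subset(k,m]$, define
$$A_k(T)=\Big(\sum_{S\subset[k]}a(S\cup T)^2\Big)^{1/2}.$$
For $k\geq1$, let $A_k^0(T)=A_{k-1}(T)$ and $A_k^1(T)=A_{k-1}(T\cup\{k\})$, so that $(A_k)^2=(A_k^0)^2+(A_k^1)^2$. Define $B_k,B_k^0,B_k^1$ from $b$ in the same way. In the next lemma, $\langle\cdot,\cdot\rangle$ is the inner product of functions of $T\subset(k,m]$.

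\begin{lemma}\label{hell}
We have
$$\sum_{k=1}^m\langle A_k^1,B_k\rangle^2\leq\Inf f,\qquad\sum_{k=1}^m\langle A_k^0,B_k^1\rangle^2\leq2\,\cN(f)^2.$$
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz, since $\|B_k\|=1$ and $\|A_k^1\|^2=\sum_{S\ni k}a(S)^2$. The same argument would bound the second sum by the total influence of $b$, over which we have no control. Instead, consider the Hellinger affinities $\rho_k=\langle A_k,B_k\rangle$, and let $\delta_k=\langle A_k^0,B_k^1\rangle-\langle A_k^1,B_k^0\rangle$. Then
$$\rho_{k-1}+\mathrm i\delta_k=\sum_{T\subset(k,m]}\big(A_k^0(T)-\mathrm iA_k^1(T)\big)\big(B_k^0(T)+\mathrm iB_k^1(T)\big).$$
The right side has modulus at most $\rho_k$. So $\delta_k^2\leq\rho_k^2-\rho_{k-1}^2$, and $\sum_k\delta_k^2\leq\rho_m^2=\|f\|_2^2$. Finally, $\langle A_k^0,B_k^1\rangle^2\leq2\delta_k^2+2\langle A_k^1,B_k\rangle^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
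It suffices to bound $\sum_{U\subset[m]}\sum_{h\in F}a(U)\xi(g_Uh)\eta(h)$ for nonnegative unit vectors $\xi,\eta\in\ell_2(F)$. Given $(U,h)$, let $T$ be the final segment of $U$ that cancels in the product $g_Uh$, let $S=U\setminus T$, and write $h=g_T^{-1}y$. The sum becomes
$$\sum a(S\cup T)\,\xi(g_Sy)\,\eta(g_T^{-1}y),$$
taken over the triples $(S,T,y)$ for which $S<T$ and no cancellation occurs in $g_Sy$ or in $g_T^{-1}y$. Let $\Lambda_-$ be the sum of the terms in which $y$ is trivial or begins with an inverse generator. Let $\Lambda_+$ be the sum of those in which $y$ is trivial or begins with a generator. The automorphism $g_i\mapsto g_{m+1-i}^{-1}$ sends $g_S$ to $g_{m+1-S}^{-1}$. Together with the exchange of $\xi$ and $\eta$, it turns $\Lambda_+$ into a sum of the form $\Lambda_-$ for the coefficients $a(m+1-U)$. So it is enough to show that $\Lambda_-\leq3\,\cN(f)$.

In $\Lambda_-$, the word $g_Sy$ determines $(S,y)$. Therefore $\Lambda_-\leq\|v\|$, the $\ell_2$ norm of
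$$v(S,y)=\sum_{T>S}a(S\cup T)\,\eta(g_T^{-1}y).$$
For $y\neq e$, let $g_{i(y)}^{-1}$ be the first letter of $y$. For $h\in F$, let $Y(h)$ be the largest set $Y$ such that the reduced word $h$ begins with $g_Y^{-1}$. Write $v=v_0+v_1$, where $v_1$ contains the terms with $y\neq e$ and $T>\{i(y)\}$.

Every term of $v_0$ has $T=Y(g_T^{-1}y)$, so among these terms $g_T^{-1}y$ determines $(T,y)$. By Cauchy--Schwarz in $T$,
$$\|v_0\|^2\leq\|\eta\|^2\sum_{S<T}a(S\cup T)^2=\cN(f)^2.$$

To treat $v_1$, put $b(Y)^2=\sum_{h\colon Y(h)=Y}\eta(h)^2$ and $k=\max(S\cup\{i(y)\})$. The sum defining $v_1(S,y)$ runs over all $T\subset(k,m]$, and $Y(g_T^{-1}y)=Y(y)\cup T$ with $\max Y(y)=i(y)$. Hence, for fixed $k$ and $T\subset(k,m]$,
$$\sum_{y\colon i(y)\leq k}\eta(g_T^{-1}y)^2\leq B_k(T)^2,\qquad\sum_{y\colon i(y)=k}\eta(g_T^{-1}y)^2\leq B_k^1(T)^2.$$
Group the pairs $(S,y)$ according to $k$ and to whether $k\in S$, and use the triangle inequality in $T$ within each group. By Lemma \ref{hell},
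$$\|v_1\|^2\leq\sum_k\langle A_k^1,B_k\rangle^2+\sum_k\langle A_k^0,B_k^1\rangle^2\leq3\,\cN(f)^2.$$
Thus $\Lambda_-\leq(1+\sqrt3)\,\cN(f)$.
\end{proof}

\section{Moments at Random Unitary Matrices}

\subsection{A hypercontractive inequality}\label{sechyp}

The constant in the following inequality improves with the dimension.

\begin{lemma}[\textbf{Hypercontractivity}]\label{hyp}
Let $1\leq q\leq p$, and let $A_S$, $S\subset[m]$, be matrices of a common size with $p$ columns. Then
$$\Big\|\,\big\|\textstyle\sum_SA_SH_S\big\|_{\HS}^2\Big\|_{L_q}\leq\displaystyle\sum_S(1+2q/p)^{|S|}\|A_S\|_{\HS}^2.$$
\end{lemma}

\begin{proof}
Consider first $A+BH$, with $H$ Haar unitary. Put $x=\|A\|_{\HS}^2$ and $y=\|B\|_{\HS}^2$, and assume $x+y>0$. Then $\|A+BH\|_{\HS}^2=x+y+2\zeta$, where $\zeta=\operatorname{Re}\Tr(A^*BH)$. The singular values of $A^*B$ have sum at most $\sqrt{xy}$. For unit vectors $v,w$, the variable $\operatorname{Re}(v^*Hw)$ is distributed as a coordinate $\theta$ of a uniform point of the sphere in $\mathbb R^{2p}$. The singular value decomposition and convexity therefore give $\E e^{\lambda\zeta}\leq\E e^{\lambda\sqrt{xy}\,\theta}\leq e^{\lambda^2xy/(4p)}$. Using $1+t\leq e^t$, and then $e^t\leq1+2t$ for $0\leq t\leq1$,
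$$\|x+y+2\zeta\|_{L_q}\leq(x+y)\exp\Big(\frac{qxy}{p(x+y)^2}\Big)\leq x+(1+2q/p)y.$$
In general, write $\sum_SA_SH_S=R_0+R_1H_m$. Apply this estimate conditionally on $H_1,\ldots,H_{m-1}$, then use the triangle inequality in $L_q$ and induction on $m$.
\end{proof}

\begin{cor}\label{apriori}
Let $0<t\leq d\leq p$, and suppose $t\leq1+|S|\leq d$ on the Fourier support of $f\neq0$. Then
\begin{equation}\label{apr}
\|\tr M\|_{L_{p/d}}\leq e^2\|f\|_2^2,\qquad\big\|\,\|M\|\,\big\|_{L_{p/d}}\leq C\big(1+\log(d/t)\big)\cN(f)^2.
\end{equation}
\end{cor}

\begin{proof}
The first inequality is Lemma \ref{hyp} with $A_S=\widehat f(S)I$. For the second, let $q=\lceil p/d\rceil$, so that $q\leq\min(p,2p/d)$. A uniform unit vector $v\in\C^p$ satisfies
$$\E_v\|v^*Q\|^{2q}\geq\|Q\|^{2q}\,\E|v_1|^{2q}=\|Q\|^{2q}\binom{p+q-1}{q}^{-1}\geq\|Q\|^{2q}(2ed)^{-q}.$$
Lemma \ref{hyp} with $A_S=\widehat f(S)v^*$ now gives $\|\,\|Q\|^2\|_{L_{p/d}}\leq2e^5d\|f\|_2^2$. Apply this, with $2^{-k}d$ in place of $d$, to each nonzero part $f_k$ of $f$ defined by $2^{-k-1}d<1+|S|\leq2^{-k}d$. We get $\|\,\|Q_{f_k}\{H_i\}\|\,\|_{L_{2p/d}}\leq C\cN(f_k)$. There are at most $1+\log_2(d/t)$ such parts, so the triangle and Cauchy--Schwarz inequalities finish the proof.
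\end{proof}

\subsection{An expansion over paths of permutations}\label{secpaths}

Fix $K\geq1$ and functions $f_1,\ldots,f_K$ on $\cube$, and let $\mathbf Q=Q_{f_1}\{H_i\}\otimes\cdots\otimes Q_{f_K}\{H_i\}$. For a permutation $\sigma$ of $[K]$, let $|\sigma|$ be the least number of transpositions with product $\sigma$. Let $P_\sigma$ be the operator on $(\C^p)^{\otimes K}$ that moves the $k$-th factor to position $\sigma(k)$.

Let $z\in\C$ with $|z|\leq1/(2K^2)$. Define matrices indexed by the permutations of $[K]$:
$$\Gamma_z(\sigma,\pi)=z^{|\sigma^{-1}\pi|},\qquad D_z=\Gamma_z-1,\qquad\nu=\sum_{k\geq1}D_{|z|}^k.$$
Here $1$ is the identity matrix. The column sums of $D_{|z|}$ equal $\prod_{k<K}(1+k|z|)-1\leq K^2|z|$. So the column sums of $\nu$ are at most $2K^2|z|$.

Fix permutations $\alpha,\beta$. A \emph{path} is a sequence $\bs=(\sigma_{-1},\sigma_0,\ldots,\sigma_m)$ with $\sigma_{-1}=\alpha$ and $\sigma_m=\beta$. It \emph{jumps} at time $j\in[0,m]$ if $\sigma_{j-1}\neq\sigma_j$. Its \emph{weight} $w(\bs)$ is the product of $\nu(\sigma_{j-1},\sigma_j)$ over its jumps.

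Let $\bS=(S_1,\ldots,S_K)$ and $\bT=(T_1,\ldots,T_K)$, with $S_k$ and $T_k$ in the Fourier support of $f_k$. Put
$$a(\bS)=\prod_k|\widehat f_k(S_k)|,\qquad I_j=\{k\colon j\in S_k\},\qquad J_j=\{k\colon j\in T_k\}.$$
Call $(\bs,\bS,\bT)$ \emph{admissible} if, for all $j\in[m]$,
\begin{equation}\label{adm}
I_j=\sigma_{j-1}(J_j),\qquad\text{and}\qquad I_j\neq\sigma_j(J_j)\ \text{ if $\bs$ jumps at time $j$}.
\end{equation}

\begin{lemma}\label{paths}
There is an analytic function $\Psi$ on $|z|\leq1/(2K^2)$ such that
$$\E\Tr(P_\alpha^*\mathbf QP_\beta\mathbf Q^*)=p^K\Psi(1/p)\qquad\text{for all }p\geq2K^2.$$
The function $z^{-|\alpha^{-1}\beta|}\Psi(z)$ is even and analytic, and
\begin{equation}\label{psi}
|\Psi(z)|\leq\sum_{(\bs,\bS,\bT)\ \mathrm{admissible}}w(\bs)\,a(\bS)\,a(\bT).
\end{equation}
\end{lemma}

\begin{proof}
For $I\subset[K]$, let $H^{\otimes I}$ act as $H$ on the factors in $I$ and trivially on the others. Let $\mathcal E_{I,J}(X)=\E\,H^{\otimes I}X(H^{\otimes J})^*$. This is the orthogonal projection, for the Hilbert--Schmidt inner product, onto the matrices $Y$ with $U^{\otimes I}Y=YU^{\otimes J}$ for all unitary $U$.

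Let $X$ belong to $V=\operatorname{span}\{P_\sigma\}$. Since Haar measure is invariant under conjugation, $Y=\mathcal E_{I,J}(X)$ commutes with every $U^{\otimes K}$. Hence $U^{\otimes I^c}Y=YU^{\otimes J^c}$ as well. If $|I|\neq|J|$ then $Y=0$. Otherwise, Schur--Weyl duality for the two groups of factors shows that $Y\in\operatorname{span}\{P_\sigma\colon\sigma(J)=I\}$. This span is fixed by $\mathcal E_{I,J}$, so $\mathcal E_{I,J}$ acts on $V$ as the orthogonal projection onto it.

The Gram matrix of the $P_\sigma$ is $p^K\Gamma_z$ with $z=1/p$. Let $\Pi$ be the diagonal projection onto $\{\sigma\colon\sigma(J)=I\}$. Inverting on the range of $\Pi$, we find that the matrix of $\mathcal E_{I,J}$ in the basis $(P_\sigma)$ is
$$E_{I,J}=(\Pi\Gamma_z\Pi)^{-1}\Pi\Gamma_z=\Pi+\sum_{k\geq1}(-1)^{k-1}(\Pi D_z)^k(1-\Pi).$$
The series defines $E_{I,J}$ for all $|z|\leq1/(2K^2)$. Row $\sigma$ of $E_{I,J}$ vanishes unless $\sigma(J)=I$. In that case the diagonal entry is $1$. An off-diagonal entry $E_{I,J}(\sigma,\pi)$ vanishes unless $\pi(J)\neq I$, and it has modulus at most $\nu(\sigma,\pi)$.

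Now $\bigotimes_kH_{S_k}=H_1^{\otimes I_1}\cdots H_m^{\otimes I_m}$, because all monomials are increasing. Integrating out $H_m,\ldots,H_1$ in turn gives the required identity with
$$\Psi(z)=\sum_{\bS,\bT}\prod_k\widehat f_k(S_k)\overline{\widehat f_k(T_k)}\cdot\big(\Gamma_zE_{I_1,J_1}\cdots E_{I_m,J_m}\big)(\alpha,\beta).$$
Expanding the matrix product gives \eqref{psi}. Each exponent of $z$ that occurs is the total length of a chain of permutations from $\alpha$ to $\beta$. So it is at least $|\alpha^{-1}\beta|$ and has the same parity.
\end{proof}

In an admissible triple, $\bs$ and either one of $\bS,\bT$ determine the other. Moreover, by \eqref{adm}, all jump times lie in the set
$$W=\{0\}\cup S_1\cup\cdots\cup S_K=\{0\}\cup T_1\cup\cdots\cup T_K.$$
Building a path backwards from $\sigma_m$, we see that the paths with all jumps in a given set $W$ have total weight at most
\begin{equation}\label{total}
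(1+2K^2|z|)^{|W|}.
\end{equation}
By Cauchy--Schwarz, a class $\mathcal C$ of admissible triples contributes to \eqref{psi} at most
\begin{equation}\label{cs}
(\Sigma_1\Sigma_2)^{1/2},\qquad\text{where}\quad\Sigma_1=\sum_{\mathcal C}w(\bs)a(\bS)^2,\quad\Sigma_2=\sum_{\mathcal C}w(\bs)a(\bT)^2.
\end{equation}

\begin{cor}[\textbf{Analyticity of Moments}]\label{analytic}
Let $d\geq1$, and suppose $1+|S|\leq d$ on the Fourier support of $f$. For each $K\geq1$ there is an even analytic function $\phi_K$ on $|z|\leq1/(2K^3d)$ such that $\phi_K(1/p)=\E\tr M^K$ in each dimension $p\geq2K^3d$, and
$$\phi_K(0)=\tau(M_\infty^K),\qquad|\phi_K(z)|\leq e\,(2K^3d)^{K-1}\|f\|_2^{2K}.$$
\end{cor}

\begin{proof}
Take all $f_k=f$, let $\alpha$ be a $K$-cycle, let $\beta$ be the identity, and set $\phi_K(z)=z^{1-K}\Psi(z)$. Since $|W|\leq Kd$, \eqref{total} and \eqref{cs} give $|\Psi|\leq e\|f\|_2^{2K}$ on the disc. The bound on $\phi_K$ follows from the maximum principle, and the value at $0$ from \eqref{voic}.
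\end{proof}

\subsection{A mixed sixth moment}

A polynomial of degree close to $p$ may be concentrated on a few singular directions. The next lemma says that a polynomial of low degree cannot carry the right singular directions of one such polynomial onto the left singular directions of another. What matters is that the exponent $5/4$ is larger than $1$.

\begin{lemma}\label{sixth}
Let $p\geq18$ and $1\leq s\leq p$ be integers. Let $f_1,f_3$ have degree at most $p$, let $f_2$ have degree at most $s$, and let $Q_k=Q_{f_k}\{H_i\}$. Then
$$\E\|Q_1^*Q_2Q_3^*\|_{\HS}^2\leq Cp^3(s/p)^{5/4}\|f_1\|_2^2\|f_2\|_2^2\|f_3\|_2^2.$$
\end{lemma}

\begin{proof}
Normalize $\|f_k\|_2=1$, and put $\epsilon=s/p$. Take $K=3$, $z=1/p$, $\alpha=(12)$ and $\beta=(23)$. Then
$$\Tr(P_\alpha^*\mathbf QP_\beta\mathbf Q^*)=\Tr(Q_1Q_1^*Q_2Q_3^*Q_3Q_2^*)=\|Q_1^*Q_2Q_3^*\|_{\HS}^2.$$
We must therefore bound the sum in \eqref{psi} by $C\epsilon^{5/4}$.

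Call a jump \emph{double} if $|\sigma_{j-1}^{-1}\sigma_j|=2$. Every jump has weight at most $C/p$, and a double jump has weight at most $C/p^2$. Since $|W|\leq4p$, the argument for \eqref{total} gives the following rule.
\begin{quote}
$(*)$ Fix $W$, and fix $r\leq4$ distinct times, $r'$ of which are marked. The paths with all jumps in $W$ that jump at the fixed times, doubly at the marked ones, have total weight at most $Cp^{-r-r'}$.
\end{quote}
We use $(*)$ with a union bound over the fixed times. An unrestricted jump then costs a factor $C$. A jump that is confined to $Cs$ possible times, or is double, costs a factor $C\epsilon$.

Let $Z(\bS)$ consist of $0$, the first $s$ elements of $S_1$, all of $S_2$, and the last $s+1$ elements of $S_3$. (If a set has fewer elements, take all of them.) Then $|Z(\bS)|\leq5s$. Let $q$ be the number of times at which $\sigma_j(2)$ changes, and $q'$ the number of times at which $\sigma_j^{-1}(2)$ changes. Both sequences go from $1$ to $3$, so $q,q'\geq1$.

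\emph{Step 1. Every class has $\Sigma_1\leq C\epsilon$, and a class on which $q\geq2$ has $\Sigma_1\leq C\epsilon^2$. The same holds for $\Sigma_2$ and $q'$.}

The two assertions are exchanged by inverting the permutations, so we prove the first. Fix $\bS$. Let $j_1<\cdots<j_q$ be the times at which $\sigma_j(2)$ changes, and let $1=k_0,k_1,\ldots,k_q=3$ be its successive values. Put $j_0=0$ and $j_{q+1}=m$. By \eqref{adm}, $S_{k_l}$ agrees with $T_2$ on $(j_l,j_{l+1}]$, so
\begin{equation}\label{silent}
|S_{k_l}\cap(j_l,j_{l+1}]|\leq s,\qquad0\leq l\leq q.
\end{equation}
Suppose $j_l\geq1$ and the jump at $j_l$ is not double. Then $\sigma_{j_l}=(k_{l-1}\,k_l)\sigma_{j_l-1}$, and by \eqref{adm} this transposition does not preserve $I_{j_l}$. Hence
\begin{equation}\label{letter}
j_l\in S_{k_{l-1}}\cup S_{k_l}.
\end{equation}

If $q=1$, then $j_1\in W$ and \eqref{silent} imply $j_1\in Z(\bS)$. These paths have total weight at most $C\epsilon$.

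If $q=2$, then $k_1=2$. By \eqref{silent} and \eqref{letter}, each of $j_1,j_2$ is the time of a double jump or lies in $Z(\bS)$. These paths have total weight at most $C\epsilon^2$.

If $q\geq3$, first choose $j_2$ and $j_{q-1}$, which may coincide, without restriction. By \eqref{silent} and \eqref{letter}, the jump at $j_1$ is double, or $j_1\in Z(\bS)$, or $j_1$ is among the last $s+1$ elements of some $S_k\cap[1,j_2]$. Likewise, the jump at $j_q$ is double, or $j_q\in Z(\bS)$, or $j_q$ is among the first $s$ elements of some $S_k\cap(j_{q-1},m]$. These conditions do not involve the value of $q$. So all paths with $q\geq3$ together have weight at most $C\epsilon^2$. Since $\sum_{\bS}a(\bS)^2=1$, Step 1 follows.

By \eqref{cs}, the triples with $q\geq2$ or $q'\geq2$ contribute at most $C\epsilon^{3/2}$. From now on assume $q=q'=1$. Let $j$ be the time at which $\sigma_\cdot(2)$ changes, and $j'$ the time at which $\sigma_\cdot^{-1}(2)$ changes. We have seen that $j\in Z(\bS)$ and $j'\in Z(\bT)$.

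\emph{Step 2. The triples with $j=j'$ or $j\notin S_3$ contribute at most $C\epsilon^{3/2}$.}

If $j=j'$, then $\sigma_{j-1}=\alpha$ and $\sigma_j=\beta$. This is a double jump at a time in $Z(\bS)$, so $\Sigma_1\leq Cs/p^2\leq C\epsilon^2$.

If $j\neq j'$ and $j\notin S_3$, then $j\in\{0\}\cup S_1\cup S_2$. When $j\in S_1$, \eqref{adm} gives $j\in T_2$. Also $S_2=(T_1\cap[1,j'])\cup(T_3\cap(j',m])\subset Z(\bT)$. So $j$ and $j'$ are distinct elements of $Z(\bT)$, and $\Sigma_2\leq C\epsilon^2$. In both cases Step 1 and \eqref{cs} give the claim.

\emph{Step 3. The triples with $j\neq j'$ and $j\in S_3$ contribute at most $C\epsilon^{5/4}$.}

Here we use that $a(\bS)^2$ is a product measure. By \eqref{silent}, $j$ is among the last $s+1$ elements of $S_3$. Define a measure on $[m]$, of total mass at most $s+1$, by
$$\mu(i)=\sum_S|\widehat f_3(S)|^2\,1\{i\text{ is among the last $s+1$ elements of }S\}.$$
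Let $y$ be the $(s+1)$-st element of $S_1$, or $m+1$ if there is none. By \eqref{silent}, $j<y$. We form two classes.

The first class consists of the triples with $\mu([j,y))\leq s\sqrt\epsilon$. For fixed $y$, the set of all $i<y$ with $\mu([i,y))\leq s\sqrt\epsilon$ has measure at most $s\sqrt\epsilon$. Since $y$ depends only on $S_1$, we may apply $(*)$ to the jump at $j$ and sum over $S_2$ and $S_3$ first:
$$\Sigma_1\leq\frac Cp\sum_{S_1}|\widehat f_1(S_1)|^2\sum_{i<y\colon\mu([i,y))\leq s\sqrt\epsilon}\mu(i)\leq C\epsilon^{3/2}.$$

In the second class, $\mu([j,y))>s\sqrt\epsilon$. For $i\in W$, let $i^+$ be the $(3s+1)$-st element of $W$ after $i$, or $m+1$ if there is none. The interval $[j,y)$ contains at most $s$ elements of $S_1$, $s$ of $S_2$, and $s+1$ of $S_3$. So $y\leq j^+$, and $j$ belongs to
$$W'=\{i\in W\colon\mu([i,i^+))>s\sqrt\epsilon\}.$$
Each point lies in at most $3s+1$ of the intervals $[i,i^+)$. Hence $|W'|\leq(3s+1)(s+1)/(s\sqrt\epsilon)\leq8s/\sqrt\epsilon$. The set $W'$ is determined by $W$, and thus by $\bT$. Applying $(*)$ to the distinct times $j\in W'$ and $j'\in Z(\bT)$ gives $\Sigma_2\leq C\epsilon^{3/2}$.

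In each class the other factor in \eqref{cs} is at most $C\epsilon$ by Step 1. This completes the proof.
\end{proof}

\section{Operator Norm Majorization}

\subsection{Comparison with the free model}

We begin with an interpolation lemma of the type used in \cite{CGTH24,CGH24}. It rests on Markov's inequality: a polynomial of degree $\ell$ that is bounded by $1$ on an interval of length $\delta$ has derivative bounded by $2\ell^2/\delta$ there.

\begin{lemma}\label{interp}
Let $R\geq1$ and let $\ell\geq1$ be an integer. Let $\phi$ be even and analytic on $|z|\leq1/R$, with $|\phi|\leq e^\ell$. Suppose $|\phi(1/k)|\leq1$ for all integers $k\geq R$. Then $|\phi(1/p)-\phi(0)|\leq C\ell^6R^2/p^2$ for all integers $p\geq R$.
\end{lemma}

\begin{proof}
Let $P(z^2)$ be the Taylor polynomial of $\phi$ of degree $2\ell$. By Cauchy's estimates,
$$|\phi(z)-P(z^2)|\leq e^\ell\sum_{k>\ell}|Rz|^{2k}\leq|Rz|^2\qquad\text{if }|Rz|\leq1/2.$$
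Let $R_1=\lceil4\ell^2R\rceil$, and let $A$ be the maximum of $|P|$ on $[0,R_1^{-2}]$. By Markov's inequality, $|P'|\leq2\ell^2R_1^2A$ on this interval. Each of its points is within $R_1^{-3}$ of some $k^{-2}$ with $k\geq R_1$, and $|P(k^{-2})|\leq2$. So $A\leq2+A/2$, that is, $A\leq4$. For $p\geq R_1$ we get $|\phi(1/p)-\phi(0)|\leq(8\ell^2R_1^2+R^2)/p^2$. For $R\leq p<R_1$, use $|\phi(1/p)-\phi(0)|\leq2\leq2R_1^2/p^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
Normalize $\cN(f)=1$. Put $d=p/n$, $t=p/n^{4/3}$ and $\lambda=\|M_\infty\|$. Then $\|f\|_2^2\leq1/t$, and $\lambda\leq36$ by Theorem \ref{free}. We will vary the dimension while $f$, $d$ and $t$ stay fixed, so we write $M_k$ for the matrix $M$ in dimension $k$. By \eqref{apr} we can choose $B=C\log n\geq36$ such that
\begin{equation}\label{Bbound}
\big\|\,\|M_k\|\,\big\|_{L_{k/d}}\leq B/4\qquad\text{for all }k\geq d.
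\end{equation}
This proves the theorem for bounded $n$, so assume that $n$ is large. Put
$$\epsilon=n^{-1/50},\qquad L=\lceil2\epsilon^{-2}\log n\rceil,\qquad K=2L+1,\qquad R=2K^3d.$$
Then $2K^3\leq n$, so $R\leq p$. Our test function is the square of a binomial tail:
$$g(x)=\sum_{j<K}\gamma_jx^j=\bigg(\sum_{(\lambda/B+\epsilon)L\leq i\leq L}\binom Li\Big(\frac xB\Big)^i\Big(1-\frac xB\Big)^{L-i}\bigg)^2.$$
By Hoeffding's inequality, $g\leq n^{-4}$ on $[0,\lambda]$ and $g\geq1/4$ on $[\lambda+2\epsilon B,B]$. By the binomial theorem, for all $x\geq0$,
\begin{equation}\label{gbound}
0\leq g(x)\leq1+(2x/B)^{2L},\qquad\sum_j|\gamma_j|x^j\leq(1+2x)^{K}.
\end{equation}

Let $\phi=\sum_j\gamma_j\phi_{j+1}$, with $\phi_{j+1}$ as in Corollary \ref{analytic}. It is even and analytic on $|z|\leq1/R$. If $k\geq R$ is an integer, then $\phi(1/k)=\E\tr(M_kg(M_k))$ and $k/d\geq4L$. So Cauchy--Schwarz, \eqref{apr}, \eqref{Bbound} and \eqref{gbound} give
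$$0\leq\phi(1/k)\leq\|f\|_2^2+\|\tr M_k\|_{L_2}\big(\E(2\|M_k\|/B)^{4L}\big)^{1/2}\leq9\|f\|_2^2.$$
Since $R\|f\|_2^2\leq2K^3n^{1/3}\leq n^{4/3}$, on the whole disc we have
$$|\phi(z)|\leq e\|f\|_2^2\sum_j|\gamma_j|(R\|f\|_2^2)^j\leq e\|f\|_2^2(1+2n^{4/3})^K.$$
Thus Lemma \ref{interp} applies to $\phi/(9\|f\|_2^2)$ with $\ell\leq CK\log n$. Also $\phi(0)=\tau(M_\infty g(M_\infty))\leq n^{-4}\|f\|_2^2$. Using $p\|f\|_2^2\leq n^{4/3}$ and $K\leq Cn^{1/25}\log n$, we obtain
$$\E\Tr(M_pg(M_p))=p\,\phi(1/p)\leq n^{4/3}\big(n^{-4}+CK^{12}(\log n)^6n^{-2}\big)\leq Cn^{-1/6}.$$

On the event $\lambda+2\epsilon B\leq\|M_p\|\leq B$ we have $\|M_p\|\leq4\Tr(M_pg(M_p))$. On the event $\|M_p\|>B$ we have $\|M_p\|\leq B(\|M_p\|/B)^n$. Therefore, by \eqref{Bbound},
$$\E\|M_p\|\leq\lambda+2\epsilon B+Cn^{-1/6}+4^{-n}B\leq\lambda+Cn^{-1/60}.\qedhere$$
\end{proof}

\subsection{Adding the windows}

\begin{lemma}\label{cotlar}
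Let $Y_1,Y_2,\ldots$ be finitely many matrices of the same size, and let $Z_r=\sum_{l<r}Y_l$. Then
$$\Big\|\sum_rY_r\Big\|^2\leq6\sum_r\|Y_r\|^2+6\sqrt\Delta,\qquad\text{where}\quad\Delta=\sum_{l<r}\|Z_l\|\,\|Y_l^*Y_rZ_r^*\|.$$
\end{lemma}

\begin{proof}
Let $A=\sum_r\|Y_r\|^2$, and let $Z=\sum_{r\leq k}Y_r$ be a partial sum of largest norm. Put $P=\sum_{r\leq k}Y_rZ_r^*$, so that $ZZ^*=\sum_{r\leq k}Y_rY_r^*+P+P^*$. Expanding $P^*P$ gives $\|P\|^2\leq A\|Z\|^2+2\Delta$. Hence
$$\|Z\|^2\leq A+2\sqrt A\,\|Z\|+2\sqrt{2\Delta}\leq3A+\tfrac12\|Z\|^2+3\sqrt\Delta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the part of $f$ with $1+|S|>p/18$, the theorem follows from \eqref{planch}. So assume $1+|S|\leq p/18$ on the Fourier support of $f\neq0$. In particular $p\geq18$, and we must show that $\E\|Q\|^2\leq C\cN(f)^2$.

For $r\geq0$ let $n_r=18^{(4/3)^r}$. Let $f_r$ be the part of $f$ with $n_r\leq p/(1+|S|)<n_{r+1}$, and let $Y_r=Q_{f_r}\{H_i\}$. By the triangle inequality, we may assume that $f_r=0$ unless $r$ lies in one residue class modulo $13$. Normalize $\cN(f)=1$. Theorems \ref{free} and \ref{compare} give
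$$\sum_r\E\|Y_r\|^2\leq C\sum_r\cN(f_r)^2=C.$$
By Lemma \ref{cotlar}, it remains to prove that $\E\Delta\leq C$.

Fix $l<r$ in the residue class, and put $\kappa=n_r^{1/24}$. Every monomial of $Y_l$, $Z_l$ or $Z_r$ satisfies $p/(1+|S|)<n_{r-12}\leq\kappa$, because $(3/4)^{12}<1/24$. So each of the three corresponding functions has squared $L_2$ norm at most $\kappa/p$. In particular, $\E\|Z_l\|^2\leq\kappa$ by \eqref{planch}.

Write $Y_r=\sum_sY_{r,s}$, where $s\leq p/n_r$ runs over $1,2,4,\ldots$, and $Y_{r,s}$ contains the monomials with $s\leq1+|S|<2s$. The corresponding function has squared $L_2$ norm at most $1/s$. By Lemma \ref{sixth}, applied with $2s$,
$$\E\|Y_l^*Y_{r,s}Z_r^*\|^2\leq Cp^3\Big(\frac sp\Big)^{5/4}\frac{\kappa^2}{p^2s}=C\kappa^2\Big(\frac sp\Big)^{1/4}.$$
Summing the square roots over $s$ gives $(\E\|Y_l^*Y_rZ_r^*\|^2)^{1/2}\leq C\kappa n_r^{-1/8}$. By Cauchy--Schwarz, the term $(l,r)$ of $\Delta$ has expectation at most $C\kappa^{3/2}n_r^{-1/8}=Cn_r^{-1/16}$. Therefore $\E\Delta\leq C\sum_rr\,n_r^{-1/16}\leq C$.
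\end{proof}

\begin{proof}[Proof of Corollary \ref{gauss}]
The squared norm of a block matrix is at most the sum of the squared norms of its blocks. So it suffices to treat $n=1$, where the Haar case is Theorem \ref{main}. For the Gaussian case, replace each $x_i$ in the Fourier expansion of $f$ by $L^{-1/2}(x_{i,1}+\cdots+x_{i,L})$, and order the new variables lexicographically. This preserves $\sum_{|S|=k}|\widehat f(S)|^2$ for every $k$. So the bound of Theorem \ref{main} holds for $Q_f$ at the inputs $L^{-1/2}(H_{i,1}+\cdots+H_{i,L})$. As $L\to\infty$, these converge in distribution to the Gaussian matrices $X_i$ by the central limit theorem. Apply Fatou's lemma.
\end{proof}

\section{Lower Bounds}\label{secsharp}

We use the following consequence of freeness. Let $X$ and $Y$ be polynomials in disjoint sets of the $u_i$, with $\tau(XX^*)=\tau(YY^*)=1$. Writing $|X|^2=XX^*$ and centering $X^*X$ and $YY^*$, we get
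\begin{equation}\label{add}
\tau|XY|^4=\tau\big((X^*X\,YY^*)^2\big)=\tau|X|^4+\tau|Y|^4-1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}]
Every $\{-1,1\}$-valued function has $\E\|M\|\geq\E\tr M=1$, so we may assume that $\min(d,p)$ is large. Let $k=\lfloor c_0\min(d,p)\rfloor\geq1$, where $c_0$ is a small constant. Let $f$ be the product of $k$ copies of the function $\chi$ from \eqref{chi}, on consecutive blocks of four variables. It is homogeneous of degree $2k$. Multiplying $f$ by $d-2k$ further variables makes the degree $d$ and does not change $M$. So it suffices to show that $\E\|M\|\geq ck$ for this $f$.

For $X=Q_\chi\{u_i\}$ we have $4XX^*=4+V+V^*$, where $V=(u_1+u_2)u_3u_4^*(u_1-u_2)^*$. The sum $V+V^*$ consists of eight distinct nontrivial words with coefficients $\pm1$, so $\tau|X|^4=3/2$. By \eqref{add}, $\tau(M_\infty^2)=1+k/2$.

By Corollary \ref{analytic}, $|\phi_2|\leq Ck$ on a disc of radius $c/k$. The Schwarz lemma gives $|\phi_2(1/p)-\phi_2(0)|\leq Ck^2/p$. So $\E\tr M^2\geq k/4$ if $c_0$ is small. On the other hand, $\tr M^2\leq\|M\|\tr M$, so H\"older's inequality and \eqref{apr} give
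$$\E\tr M^2\leq(\E\|M\|)^{1/2}(\E\|M\|^2)^{1/4}\|\tr M\|_{L_4}\leq C(k\,\E\|M\|)^{1/2}.$$
Hence $\E\|M\|\geq ck$.
\end{proof}

\begin{example}
Small individual influences, as assumed in \cite{Hei16}, do not improve Theorem \ref{main}. Let $f(x)=\prod_{j=1}^m(\cos\theta+\mathrm i\,x_j\sin\theta)$. Then $|f|=1$ everywhere, each variable has influence $\sum_{S\ni j}|\widehat f(S)|^2=\sin^2\theta$, and $\Inf f=m\sin^2\theta$. By \eqref{add},
$$\|Q_f\{u_i\}\|^2\geq\tau(M_\infty^2)=1+2\cos^2\theta\cdot\Inf f.$$
By \cite{CM14}, the left side is the limit of $\E\|Q_f\{H_i\}\|^2$ as $p\to\infty$. Here $\theta$ can be arbitrarily small while $\Inf f$ is arbitrarily large.
\end{example}

\begin{thebibliography}{CGTH24}

\bibitem[AKK+20]{AKK20}
T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff, and A.~Zandieh, \emph{Oblivious sketching of high-degree polynomial kernels}, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2020.

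\bibitem[BC23]{BC23}
C.~Bordenave and B.~Collins, \emph{Norm of matrix-valued polynomials in random unitaries and permutations}, arXiv:2304.05714.

\bibitem[BSW22]{BSW22}
N.~Bansal, M.~Sinha, and R.~de~Wolf, \emph{Influence in completely bounded block-multilinear forms and classical simulation of quantum algorithms}, arXiv:2203.00212.

\bibitem[CDF26]{CDF26}
P.~Cazeaux, M.-S. Dupuy, and R.~Figueroa~Justiniano, \emph{Linear-scaling tensor train sketching}, arXiv:2603.11009.

\bibitem[CGH24]{CGH24}
C.-F. Chen, J.~Garza-Vargas, and R.~van Handel, \emph{A new approach to strong convergence II. The classical ensembles}, arXiv:2412.00593.

\bibitem[CGTH24]{CGTH24}
C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel, \emph{A new approach to strong convergence}, arXiv:2405.16026.

\bibitem[CM14]{CM14}
B.~Collins and C.~Male, \emph{The strong asymptotic freeness of Haar and deterministic matrices}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{47} (2014), 147--163.

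\bibitem[C\'S06]{CS06}
B.~Collins and P.~\'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. \textbf{264} (2006), 773--795.

\bibitem[dlS09]{dlS09}
M.~de~la Salle, \emph{Strong Haagerup inequality with operator coefficients}, arXiv:0903.0303.

\bibitem[Haa79]{Haa79}
U.~Haagerup, \emph{An example of a nonnuclear $C^*$-algebra, which has the metric approximation property}, Invent. Math. \textbf{50} (1979), 279--293.

\bibitem[Hei16]{Hei16}
S.~Heilman, \emph{A moment majorization principle for random matrix ensembles}, arXiv:1603.05620.

\bibitem[HNQ+16]{HNQ16}
P.~Hayden, S.~Nezami, X.-L. Qi, N.~Thomas, M.~Walter, and Z.~Yang, \emph{Holographic duality from random tensor networks}, J. High Energy Phys. (2016), no.~11, 009.

\bibitem[KS07]{KS07}
T.~Kemp and R.~Speicher, \emph{Strong Haagerup inequalities for free $\mathcal R$-diagonal elements}, J. Funct. Anal. \textbf{251} (2007), 141--173.

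\bibitem[O'D14]{OD14}
R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[Voi91]{Voi91}
D.~Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. \textbf{104} (1991), 201--220.

\end{thebibliography}

\end{document}
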